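\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Incubation without Fine-Tuning: The Latent Period of Social Norm Diffusion with Local and Global Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the well-mixed model of Wang, Cianfanelli, Como and Mei, a social norm can incubate for a long time and then break out, provided that the initial state is close to a separatrix. We prove that the same individual rules produce incubation and outbreak without such tuning when individuals meet both their neighbors and the population at large. We place $N$ individuals on a $d$-dimensional torus and start from $m=o(N)$ randomly located advocates and no other supporters. If an associated contact process is subcritical, the probability of an outbreak vanishes. If it is supercritical, a single advocate causes an outbreak with probability bounded away from zero. The latent period is then of order $(N/m)^{1/(2d+2)}$, while the outbreak itself takes bounded time. The rescaled latent period converges to the blow-up time of $U^{(d+1)}=1+U^2$ when $m\to\infty$, and to the random blow-up time of a Poisson-driven version of this equation when $m$ is fixed. We also find the power law that support follows as the outbreak approaches.
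\end{abstract}

\section{Introduction}

\subsection{Background}
A norm may remain marginal for years and then win over a society in weeks. Kuran \cite{Kuran} attributed such surprises to the gap between private belief and public expression. Wang, Cianfanelli, Como and Mei \cite{WCCM} described this gap by the system
\begin{equation}\label{eq:ode}
\dot x=(1-x)y,\qquad \dot y=\beta(x-y)y-\gamma y,
\end{equation}
where $x$ is the fraction of supporters and $y\le x$ is the fraction of vocal advocates. Advocates convert non-supporters, mobilize silent supporters, and eventually tire.

For $\beta>\gamma$, a separatrix divides the initial states of \eqref{eq:ode} that stagnate from those that lead to full adoption. Orbits passing just above it have a long latent period \cite[Theorem 5.3]{WCCM}. This explanation of sudden change requires a coincidence: the initial group of advocates must be macroscopic and only barely large enough. A very small group always fails. We ask whether conversion, mobilization and fatigue can produce a long incubation and an abrupt outbreak when nothing is tuned, and what then determines the latent period.

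\subsection{Literature Review}
Long delays near a threshold also occur in reinfection models \cite{PDL}. For a two-step contagion on random graphs, Choi et al.\ \cite{Choi} found latent periods of order $N^{1/3}$ and roughly $N^{1/4}$ by scaling arguments and simulation. In both cases the parameters are set at the transition point.

Epidemics with both local and global contacts were studied systematically in \cite{BMS}. When one contact suffices for transmission, the early growth is that of a branching process, and the delay is logarithmic \cite{CD,KV}. Contagions that need several contacts behave differently \cite{CM}. Ghasemiesfeh, Ebrahimi and Gao \cite{GEG} proved polynomial bounds on the spreading time of threshold contagions in Newman--Watts networks; see also \cite{EGGS,EMRS}. The idea that coinciding long-range contacts start new local clusters appears in these works, and we use it here. They treat permanent adopters, and they bound the spreading time without identifying its limit law.

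Our local dynamics resembles the contact process with a modified rate of first infection. Its survival was studied in \cite{DS,Stacey}, and its one-dimensional growth in \cite{Tz}. The general shape theorem of \cite{DeS} assumes additivity. This fails here, because a silent supporter does nothing alone but changes what a neighboring advocate can do. We prove the growth law that we need directly, borrowing restart arguments from \cite{GM12} and the second-moment method of Kesten and Hammersley \cite{Ham}.

\subsection{Statement of Contribution}
We study the individual-based version of \eqref{eq:ode} on a torus, with a fraction $p>0$ of global contacts. It starts from $m_N=o(N)$ randomly placed advocates and no other supporters. Put $\lambda=\beta(1-p)/(2d\gamma)$, and let $\lambda_c$ be the critical value of the contact process on $\Z^d$.

First, we locate the threshold. For $\lambda<\lambda_c$ an outbreak requires a positive fraction of initial advocates, as in \eqref{eq:ode}. For $\lambda>\lambda_c$ a single advocate succeeds with non-vanishing probability.

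Second, for \emph{every} $\lambda>\lambda_c$ we determine the limit law of the latent period, on the scale $(N/m_N)^{1/(2d+2)}$. We also prove that support then passes from any fixed fraction $\delta$ to $1-\delta$ in bounded time. This is the main result, Theorem \ref{thm:main}. With a bounded number of initial advocates, the date of the outbreak remains random to leading order, however large the population.

Third, in the same regime we describe the approach to the outbreak. When support reaches a level $\delta$ with $\sqrt{m_N/N}\ll\delta\ll1$, the remaining time is of order $\delta^{-1/(d+1)}$, and all but a vanishing fraction of the supporters are silent.

The exponent has a simple origin. Each surviving local cluster contains about $t^d$ advocates at time $t$. The initial clusters therefore make about $m_Nt^{d+1}$ global contacts by that time. Almost all of these produce only silent support, since a new cluster requires the same individual to be reached twice. The number of such individuals is about $(m_Nt^{d+1})^2/N$, and it becomes comparable to $m_N$ when $t^{2d+2}\approx N/m_N$.

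\subsection{Organization}
Section \ref{sec:model} defines the model, and Section \ref{sec:basic} gives two basic tools. Section \ref{sec:growth} treats cluster growth and the limit equation. Section \ref{sec:beh} contains the main theorems, and Section \ref{sec:concl} discusses their scope. The growth law for a single cluster is proved in the Appendix.

\section{Model Set-up and Notations}\label{sec:model}
Fix $d\ge1$, $\beta,\gamma>0$ and $p\in(0,1]$. Individuals are the sites of $(\Z/L\Z)^d$, with $L\ge3$ and $N=L^d$. The state $\eta_t(v)$ is $0$ for a non-supporter, $1$ for a silent supporter and $2$ for an advocate. Let $x(t)$ be the fraction of sites in states $1$ or $2$, and $y(t)$ the fraction in state $2$. A site $v$ with $n_v$ advocates among its $2d$ neighbors has exposure
\[
h_v=(1-p)\frac{n_v}{2d}+p\,y .
\]
It moves $0\to1$ at rate $h_v$, $1\to2$ at rate $\beta h_v$, and $2\to1$ at rate $\gamma$. For $p=1$ the drift of $(x,y)$ is exactly \eqref{eq:ode}.

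Initially, a uniformly random set of $m_N\ge1$ \emph{seeds} is in state $2$, and all other sites are in state $0$. Limits are taken as $N\to\infty$, with
\[
\eps:=m_N/N\to0,\qquad m_N\to m\in\{1,2,\dots\}\cup\{\infty\}.
\]
Put $T_\delta=\inf\{t:x(t)\ge\delta\}$. We construct the process from two independent ingredients.

\paragraph{1) Local Contacts:}
Each directed edge carries Poisson \emph{conversion arrows} of rate $(1-p)/(2d)$ and \emph{mobilization arrows} of rate $\beta(1-p)/(2d)$. If the tail of an arrow is an advocate, the arrow performs $0\to1$, respectively $1\to2$, at its head. Each site carries \emph{fatigue marks} of rate $\gamma$, which perform $2\to1$. We call all these events \emph{marks}. The marks of a set are its fatigue marks and the arrows whose tail lies in it. Every mark preserves the coordinatewise order of configurations.

The following processes use the marks alone, on the torus or on $\Z^d$.
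\begin{itemize}
\item The \emph{cluster} $\eta^{v,s}_t$, $t\ge s$, starts at time $s$ from an advocate at $v$ and no other supporters.
\item The set $\xi^{A,s}_t$ consists of the advocates at time $t$ if, at time $s$, everyone is a supporter and $A$ is the set of advocates. This is the contact process with ratio $\lambda=\beta(1-p)/(2d\gamma)$ of infection rate per edge to recovery rate.
\item The set $\mc R^{v,s}_t$ consists of the sites reachable from $v$ by following arrows of either type in chronological order during $[s,t]$. It contains the supporters of $\eta^{v,s}_t$.
\end{itemize}
Let $B(v,r)$ be the ball for the maximum norm $|\cdot|$. The probability that some self-avoiding path of $n$ arrows from $v$ is traversed within time $t$ is at most $((1+\beta)t)^n/n!$. Hence, with $c_1=e^2(1+\beta)$,
\begin{equation}\label{eq:speed}
\PP\big(\mc R^{v,0}_t\not\subset B(v,r)\big)\le e^{-r}\quad\text{for }r\ge c_1t,
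\qquad \E|\mc R_t^{v,0}|^2\le C(1+t)^{2d}.
\end{equation}

\paragraph{2) Global Contacts:}
In the manner of Sellke \cite{Sellke}, we index global contacts by the accumulated exposure
\[
W(t)=p\int_0^ty(s)\,ds,\qquad \sigma(w)=\inf\{t:W(t)\ge w\}.
\]
Each site has independent Poisson sets of \emph{conversion levels} and \emph{mobilization levels} in $(0,\infty)$, of rates $1$ and $\beta$. When $W$ reaches such a level, the transition $0\to1$, respectively $1\to2$, occurs at that site if its state permits. Together with the marks, this gives the required rates.

Set $Q_v=0$ for a seed. For any other site, let $Q_v$ be its first mobilization level above its first conversion level. This variable has density at most $\beta u$ at $u$, and
\begin{equation}\label{eq:Q}
\PP(Q_v\le w\mid v\text{ is not a seed})\sim\beta w^2/2\qquad(w\to0).
\end{equation}
The \emph{ignition time} of $v$ is $s_v=\sigma(Q_v)$. We write $\Gamma(w)$ for the fraction of sites having a conversion level at most $w$. Thus $N\Gamma(w)$ is binomial with parameters $N$ and $1-e^{-w}$.

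\paragraph{3) Conventions:}
Let $\mc G$ be the $\sigma$-field generated by the seeds and the levels. Let $\mc F_t$ be generated by $\mc G$ and the marks up to time $t$. The $s_v$ are stopping times for this filtration. Constants $c,C\in(0,\infty)$ do not depend on $N$ and may change from line to line. ``With high probability'' means with probability tending to one. Inequalities between times are understood in $[0,\infty]$.

\section{Basic Properties: Comparison and Independence}\label{sec:basic}
The population can be compared from both sides with the clusters born at the ignition times.

\begin{proposition}\label{prop:comp}
Let $D_t=\bigcup_{v:s_v\le t}\mc R^{v,s_v}_t$. Then:
\begin{enumerate}
\item[(i)] $\eta_t\ge\eta_t^{v,s_v}$ whenever $s_v\le t$;
\item[(ii)] $D_t$ contains all advocates at time $t$, and $|x(t)-\Gamma(W(t))|\le|D_t|/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
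Site $v$ is an advocate at time $s_v$, so monotonicity gives (i). For (ii), we check by induction over the transitions that a site outside $D_t$ is not an advocate, and is a supporter exactly when it has a conversion level at most $W(t)$. An arrow from an advocate starts in $D_t$, so it ends in $D_t$. If a level mobilizes a site $v\notin D_{t-}$, then $v$ was a supporter and has a lower conversion level. Therefore $s_v\le t$ and $v\in D_t$.
\end{proof}

The ignition times depend on all earlier clusters. The next lemma shows that this dependence does not affect the marks that follow them.

\begin{lemma}\label{lem:ind}
Condition on $\mc G$. Let $B_1,\dots,B_k$ be disjoint sets of sites and $S_1,\dots,S_k$ bounded stopping times. The marks of $B_i$ after $S_i$, shifted to start at time $0$, have their original law and are independent over $i$.
\end{lemma}

\begin{proof}
The marginal laws follow from the strong Markov property. Let $f_i$ be a bounded centered function of the $i$th shifted system. It suffices to show that $\E\prod_{i\in I}f_i=0$ for every nonempty $I$.

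Split the expectation according to the smallest index $j\in I$ at which $S_j$ is maximal. Enlarge the filtration by revealing at time $0$ all marks outside $B_j$. The marks of $B_j$ remain Poisson for the enlarged filtration. The indicator of the event defining $j$, multiplied by $\prod_{i\ne j}f_i$, is measurable at time $S_j$. Since $f_j$ has conditional mean zero at that time, each term vanishes.
\end{proof}

\section{Cluster Growth and the Limit Equation}\label{sec:growth}
Throughout this section $\lambda>\lambda_c$. The local dynamics enters the limit only through the two constants in the following result.

\begin{proposition}\label{prop:vol}
Let $V_t$ be the set of advocates of $\eta^{0,0}_t$ on $\Z^d$, and let $\mc E$ be the event that $V_t\neq\emptyset$ for all $t$. Then $\theta:=\PP(\mc E)>0$, and there is $\kappa\in(0,\infty)$ such that
\[
|V_t|/t^d\longrightarrow\kappa\mathbf 1_{\mc E}\quad\text{in }L^1\text{ as }t\to\infty.
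\]
\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Together with \eqref{eq:speed}, this implies
\begin{equation}\label{eq:int}
\E\int_0^t\big||V_r|-\kappa\mathbf 1_{\mc E}r^d\big|\,dr=o(t^{d+1}).
\end{equation}

\begin{definition}
The scales of support and of time during incubation are
\[
w_N=\sqrt{\frac{2\eps}{\beta}},\qquad
\Lambda=(d!\,p\,\theta\kappa)^{-1/(d+1)}\Big(\frac{2N}{\beta m_N}\Big)^{1/(2d+2)}.
\]
\end{definition}

Note that $\Lambda\to\infty$, $\Lambda=o(L)$, $\Lambda\asymp w_N^{-1/(d+1)}$, and
\begin{equation}\label{eq:scale}
d!\,p\,\theta\kappa\,\eps\,\Lambda^{d+1}=w_N .
\end{equation}
We first show that the accumulated exposure doubles faster and faster.

\begin{lemma}\label{lem:grow}
There are constants $c,C$ and $w_0\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(i)] For large $N$ and $w\in[w_N,w_0]$, outside an event of probability at most $Ce^{-cNw^2}$,
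\[
\sigma(w_0)\le\sigma(u)+Cu^{-1/(d+1)}\quad\text{for all }u\in[w,w_0].
\]
\item[(ii)] For fixed $w\in(0,1]$ and every fixed $t$ that is large enough in terms of $w$, with high probability $\sigma(ct)\le\sigma(w)+t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that there are $c,t_0>0$ such that, for $0<w\le1$, $t_0\le t\le cL$ and $\nu=\min(w^2,t^{-d})$,
\begin{equation}\label{eq:grow}
\PP\big(\sigma(w)<\infty,\ W(\sigma(w)+t)<c\nu t^{d+1}\big)\le2e^{-cN\nu}.
\end{equation}
Put $\ell=\lceil c_1t\rceil$ and choose at least $cN/t^d$ disjoint balls of radius $2\ell$. In each, look in the concentric ball of radius $\ell$ for a site with a conversion level followed by a mobilization level, both at most $w$. By \eqref{eq:Q}, these searches succeed independently with probability at least $c\nu t^d$. Chernoff's bound gives at least $cN\nu$ successes, except with probability $e^{-cN\nu}$. We obtain this many sites $v$ with $Q_v\le w$ and disjoint balls $B(v,\ell)$, chosen in a $\mc G$-measurable way.

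Fix $A<\infty$ and start a cluster at each chosen $v$ at time $S_v=s_v\wedge A$. Consider the event that $\mc R^{v,S_v}_{S_v+t}\subset B(v,\ell)$ and that the number of advocates in the cluster has integral at least $\kappa t^{d+1}/(2d+2)$ over $[S_v,S_v+t]$. It depends only on the shifted marks of $B(v,\ell)$. By \eqref{eq:speed} and \eqref{eq:int}, its probability is at least $\theta/2$ when $t\ge t_0$. By Lemma \ref{lem:ind}, these events are independent given $\mc G$. So at least $cN\nu$ of them occur, except with probability $e^{-cN\nu}$.

On $\{\sigma(w)\le A\}$ we have $S_v=s_v\le\sigma(w)$ for each chosen $v$. Proposition \ref{prop:comp}(i) then gives $W(\sigma(w)+t)\ge c\nu t^{d+1}$. Letting $A\to\infty$ proves \eqref{eq:grow}.

Item (ii) is the case $\nu=t^{-d}$. For (i), take $t=(cu/2)^{-1/(d+1)}$, with $c$ as in \eqref{eq:grow}. If $w_0$ is small, $N$ is large and $u\in[w_N,w_0]$, then $t_0\le t\le cL$ and $u^2\le t^{-d}$. Thus $\sigma(2u)\le\sigma(u)+t$, except with probability $2e^{-cNu^2}$. Apply this to all $u=2^jw\le w_0$, and sum the times and the error probabilities, using $Nw^2\ge2/\beta$. Intermediate values of $u$ follow by monotonicity.
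\end{proof}

Next we show that all fixed levels of support are reached at nearly the same time.

\begin{lemma}\label{lem:window}
For every $\delta\in(0,1)$ there is $C_\delta$ such that, with high probability,
\[
T_\delta\le\sigma(w_0)+C_\delta\quad\text{and}\quad\sigma(w_0)\le T_\delta+C_\delta .
\]
\end{lemma}

\begin{proof}
Choose $w'$ with $1-e^{-w'}>\delta$. Since $x(t)\ge\Gamma(W(t))$, we have $T_\delta\le\sigma(w')$ with high probability. Lemma \ref{lem:grow}(ii) gives the first inequality.

For the second, put $\delta'=\delta/(4d+2)$, $h=\min(1,\delta'/(4\gamma))$ and $w=p\delta'h/2$. With high probability $\Gamma(w)\le\delta/2$. If moreover $T_\delta<\sigma(w)$, then at time $T_\delta$ at least $\delta N/2$ sites are seeds or have been converted by a neighbor. Hence at least $\delta'N$ sites have been advocates by that time.

For each site, take the first time it is an advocate, truncated at $A$, and consider the wait from then until its next fatigue mark. By Lemma \ref{lem:ind}, these waits are independent exponentials of rate $\gamma$. Except with probability $e^{-cN}$, uniformly in $A$, fewer than $\delta'N/2$ of them are shorter than $h$. In the situation above, with $T_\delta\le A$, it follows that $W(T_\delta+1)\ge p\delta'h/2=w$. Letting $A\to\infty$, we get $\sigma(w)\le T_\delta+1$ with high probability. Lemma \ref{lem:grow}(ii) completes the proof.
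\end{proof}

\begin{definition}
Let $F_\infty(u)=1+u^2$. For $m<\infty$, let
\[
F_m(u)=\frac{J+\Pi(\theta mu^2)}{\theta m},
\]
where $J$ is binomial with parameters $m,\theta$, and $\Pi$ is an independent Poisson process of rate one. Let $U$ be the maximal continuous solution of
\begin{equation}\label{eq:limit}
U(t)=\frac1{d!}\int_0^t(t-r)^dF_m(U(r))\,dr,
\end{equation}
that is, of $U^{(d+1)}=F_m(U)$ with zero initial data. Denote its lifetime by $\tau_m$, and set $U=\infty$ from then on.
\end{definition}

\begin{lemma}\label{lem:limit}
The solution is unique. If $F_m(0)=0$, then $U\equiv0$ and $\tau_m=\infty$. Otherwise, almost surely, $U$ is strictly increasing and blows up at $\tau_m<\infty$. For $m<\infty$, the law of $\tau_m$ given $J\ge1$ has unbounded support.
\end{lemma}

\begin{proof}
Uniqueness is standard for $m=\infty$. For $m<\infty$, the function $F_m$ is a right-continuous step function and every solution is nondecreasing. The solution is therefore determined successively by polynomial pieces, and it vanishes if $J=0$.

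If $F_m(0)>0$, then \eqref{eq:limit} shows that $U$ is strictly increasing and unbounded. If $U(s)=u$, then $U(s+t)\ge F_m(u)t^{d+1}/(d+1)!$. As $F_m(u)\sim u^2$ almost surely, going from $u$ to $2u$ takes time $O(u^{-1/(d+1)})$, which is summable over dyadic $u$. Finally, $\Pi$ vanishes on any given bounded interval with positive probability, so $\tau_m$ can exceed any bound.
\end{proof}

\section{Asymptotic and Transient Behavior}\label{sec:beh}

\subsection{Below the Threshold}
If local mobilization cannot sustain advocacy, a critical mass is needed.

\begin{theorem}\label{thm:sub}
Let $\lambda<\lambda_c$. There are $\delta_0,C>0$ such that $\PP(T_\delta<\infty)\le C\eps/\delta$ for all $N$ and all $\delta\in(0,\delta_0]$.
\end{theorem}

\begin{proof}
The probability that the subcritical contact process on $\Z^d$, started from one site, survives to time $t$ decays exponentially \cite{BG}. With \eqref{eq:speed}, this gives $b:=\E\int_0^\infty|\xi_t^{0,0}|\,dt<\infty$. The same upper bound holds on the torus, as one sees by lifting each new infection to $\Z^d$.

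Every advocate belongs to a contact process started either from a seed or from a global mobilization. Let $I=\E\int_0^{t\wedge T_\delta}y(s)\,ds$. Before $T_\delta$, global mobilizations occur at total rate at most $\beta p\delta Ny$. The strong Markov property gives $I\le b(\eps+\beta p\delta I)$. Hence $I\le2b\eps$ when $\delta\le1/(2b\beta p)$.

The drift of $x$ is at most $N^{-1}\sum_vh_v=y$. Therefore
\[
\delta\,\PP(T_\delta\le t)\le\E\,x(t\wedge T_\delta)\le(1+2b)\eps .
\]
Let $t\to\infty$.
\end{proof}

\subsection{The Incubation Phase}
Above the threshold, equation \eqref{eq:limit} describes the accumulation of support.

\begin{theorem}\label{thm:profile}
Let $\lambda>\lambda_c$ and $A,M>0$. Each of the processes
\[
\frac{W(\Lambda t)}{w_N}\wedge M\qquad\text{and}\qquad\frac{x(\Lambda t)}{w_N}\wedge M
\]
converges in law to $U(t)\wedge M$, in the uniform topology on $[0,A]$.
\end{theorem}

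\begin{proof}
Put $t_*=A\Lambda\wedge\sigma(Mw_N)$, $\ell=\lceil c_1A\Lambda\rceil$ and $\mc S=\{v:Q_v\le Mw_N\}$. Only sites of $\mc S$ can ignite by time $t_*$. We have $\PP(v\in\mc S)\le C\eps$, and $\PP(u,v\in\mc S)\le C\eps^2$ for $u\ne v$. Abbreviate $\mc R^v=\mc R^{v,0}_{A\Lambda}$. These sets are independent of $\mc G$.

\emph{Step 1: most clusters are undisturbed.}
Call $v\in\mc S$ \emph{isolated} if $B(v,2\ell)$ contains no other point of $\mc S$, and the only levels up to $Mw_N$ in $B(v,\ell)$ are the two that define $Q_v$ (none, if $v$ is a seed). This property is $\mc G$-measurable. By a union bound, the expected number of non-isolated points of $\mc S$ is
\[
O(m_Nw_N\ell^d)=O(m_N/\Lambda)=o(m_N).
\]
Call an isolated point $v$ \emph{clean} if $\mc R^v\subset B(v,\ell)$ and no $\mc R^u$ with $u\in\mc S\setminus\{v\}$ meets $B(v,\ell)$. By \eqref{eq:speed}, $\sum_v\PP(\mc R^u\cap B(v,\ell)\ne\emptyset)\le C\ell^d$ for each $u$. So the expected number of points of $\mc S$ that are not clean is at most
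\begin{equation}\label{eq:unclean}
o(m_N)+Cm_Ne^{-\ell}+CN\eps^2\ell^d=o(m_N).
\end{equation}

Let $v$ be clean. By Proposition \ref{prop:comp}(ii), no arrow from an outside advocate enters $B(v,\ell)$ up to time $t_*$. No level acts in that ball except those that ignite $v$. Hence, up to $t_*$, the ball has no advocates before $s_v$, and from then on its advocates are exactly those of $\eta^{v,s_v}$.

\emph{Step 2: independent copies.}
For each isolated $v$, take the marks of $B(v,\ell)$ after time $s_v\wedge A\Lambda$ and complete them with fresh independent marks to a system on $\Z^d$. Let $V^v_r$ be the set of advocates at age $r$ in the resulting cluster of $v$. For every other site, let $V^v$ be a fresh copy of $V$. By Lemma \ref{lem:ind}, the processes $|V^v|$ are independent copies of $|V|$ and are independent of $\mc G$. Let $\chi_v$ be the indicator that $V^v$ survives.

Up to time $t_*$, an advocate outside the balls of the clean points lies in $\mc R^u$ for some $u\in\mc S$ that is not clean. Consequently
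\[
\sup_{t\le t_*}\Big|Ny(t)-\sum_{v:s_v\le t}|V^v_{t-s_v}|\Big|
\le\sum_{\substack{v\in\mc S\\ \text{not clean}}}\Big(|\mc R^v|+\sup_{r\le A\Lambda}|V^v_r|\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:speed} and \eqref{eq:unclean}, the right side has expectation $o(m_N\Lambda^d)$.

\emph{Step 3: the integral equation.}
Integrate the last estimate and apply \eqref{eq:int} to each $v\in\mc S$. Uniformly for $t\le t_*$,
\[
W(t)=\frac{p\kappa}{N}\sum_{v:s_v\le t}\chi_v\frac{(t-s_v)^{d+1}}{d+1}+o_{\PP}(\eps\Lambda^{d+1}).
\]
Define
\[
U_N(t)=\frac{W(\Lambda t)}{w_N},\qquad
G_N(u)=\frac{\#\{v:\chi_v=1,\ Q_v\le uw_N\}}{\theta m_N}.
\]
Since $s_v\le r$ exactly when $Q_v\le W(r)$, identity \eqref{eq:scale} gives
\begin{equation}\label{eq:approx}
U_N(t)=\frac1{d!}\int_0^t(t-r)^dG_N(U_N(r))\,dr+o_{\PP}(1),
\end{equation}
uniformly for $t\le t_*/\Lambda$.

The $\chi_v$ are independent Bernoulli variables of mean $\theta$, independent of the $Q_v$. By \eqref{eq:Q}, the expected number of non-seeds counted in $G_N(u)$ is asymptotic to $\theta m_Nu^2$. Thus $G_N$ converges in law to $F_m$, by Poisson approximation if $m<\infty$ and by the law of large numbers if $m=\infty$.

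\emph{Step 4: passage to the limit.}
By Skorokhod's representation, we may assume that $G_N$ and the error in \eqref{eq:approx} converge almost surely. The integrals in \eqref{eq:approx} are uniformly Lipschitz in $t$. So every subsequence has a further subsequence along which $t_*/\Lambda$ tends to some $a$, and $U_N\wedge M$ tends uniformly on $[0,A]$ to a continuous function $\tilde U$.

If $F_m(0)=0$, then $G_N$ eventually vanishes on a fixed neighborhood of $0$, so $\tilde U\equiv0$. If $F_m(0)>0$, then \eqref{eq:approx} shows that $\tilde U$ is strictly increasing on $[0,a]$. It therefore meets the discontinuities of $F_m$ at only finitely many times. By dominated convergence it solves \eqref{eq:limit} on $[0,a]$. Either $a=A$ or $\tilde U(a)=M$, so uniqueness gives $\tilde U=U\wedge M$. This proves the claim for $W$.

Finally, $|D_{t_*}|\le\sum_{v\in\mc S}|\mc R^v|=O_{\PP}(m_N\Lambda^d)=o_{\PP}(Nw_N)$. Also $\sup_{w\le Mw_N}|\Gamma(w)-w|=o_{\PP}(w_N)$, because $Nw_N\to\infty$. Proposition \ref{prop:comp}(ii) and the monotonicity of $x$ give the claim for $x$.
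\end{proof}

\subsection{The Latent Period and the Outbreak}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\lambda>\lambda_c$, $m_N=o(N)$ and $m_N\to m\in\{1,2,\dots\}\cup\{\infty\}$. Then:
\begin{enumerate}
\item[(i)] for every $\delta\in(0,1)$,
\[
\PP(T_\delta<\infty)\to1-(1-\theta)^m,\qquad
T_\delta/\Lambda\to\tau_m\quad\text{in law on }[0,\infty];
\]
\item[(ii)] for every $\delta\in(0,1/2)$ there is $C_\delta$ such that $T_{1-\delta}\le T_\delta+C_\delta$ with high probability;
\item[(iii)] there is $y_0>0$ such that, for every sufficiently large fixed $t$, with high probability conditionally on $T_{1/2}<\infty$,
\[
\frac1t\int_{T_{1/2}}^{T_{1/2}+t}y(s)\,ds\ge y_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem \ref{thm:profile}, applied with $M+1$, and Lemma \ref{lem:limit} show that $\sigma(Mw_N)/\Lambda$ converges in law to $\inf\{t:U(t)\ge M\}$. This time increases to $\tau_m$ as $M\to\infty$. For $M\ge1$ and large $N$, Lemma \ref{lem:grow}(i) gives
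\[
\sigma(Mw_N)\le\sigma(w_0)\le\sigma(Mw_N)+CM^{-1/(d+1)}\Lambda,
\]
except with probability $Ce^{-cM^2}$. Letting first $N$ and then $M$ tend to infinity shows that $\sigma(w_0)/\Lambda\to\tau_m$ in law. Lemma \ref{lem:window} transfers this to $T_\delta$. In particular,
\[
\liminf_N\PP(T_\delta<\infty)\ge\PP(\tau_m<\infty)=1-(1-\theta)^m .
\]

For the opposite bound we may assume $m<\infty$. Use the coupling of the previous proof with $A=M=1$. By \eqref{eq:unclean}, all points of $\mc S$ are clean with high probability. With probability $(1-\theta)^m$, every seed has $\chi_v=0$. On that event the lifetimes and sizes of the seed clusters are tight, so these clusters contribute $O_{\PP}(1/N)$ to $W$. By \eqref{eq:Q}, with high probability this exposure ignites no other site. All advocates then disappear before $t_*$, with $x=o_{\PP}(1)$, and $T_\delta=\infty$.

(ii) Apply Lemma \ref{lem:window} to $\delta$ and to $1-\delta$.

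(iii) Since $1-e^{-1}>1/2$, we have $W(T_{1/2})\le1$ with high probability. Lemmas \ref{lem:window} and \ref{lem:grow}(ii) give $W(T_{1/2}+t)\ge c(t-C)$ for large fixed $t$. Subtracting proves the claim.
\end{proof}

Thus $x$ and $y$ both stay below any fixed $\delta$ for a time of order $(N/m_N)^{1/(2d+2)}$, and in an outbreak both become macroscopic within a bounded time. When $m_N\to\infty$, the latent period is asymptotic in probability to the deterministic value $\tau_\infty\Lambda$. For instance, in dimension one,
\[
\tau_\infty=\int_0^\infty\frac{du}{\sqrt{2u+2u^3/3}}\approx3.45 .
\]
When $m$ is finite, Lemma \ref{lem:limit} shows that the fluctuations of the latent period are of the same order as the period itself.

\begin{remark}
Setting $d=0$ formally gives $U'=1+U^2$ and the time scale $\eps^{-1/2}$. This is the normal form of a saddle-node bottleneck, and it has the exponent found in \cite{WCCM}. There the small parameter measures the distance to a separatrix. Here it is the density of the seeds.
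\end{remark}

The last result covers the stretch between incubation and outbreak.

\begin{theorem}\label{thm:prec}
Let $\lambda>\lambda_c$, $\delta_N\to0$ and $\delta_N/\sqrt\eps\to\infty$. Conditionally on $T_{1/2}<\infty$, the variables
\[
\delta_N^{1/(d+1)}\,(T_{1/2}-T_{\delta_N})
\]
and their reciprocals are tight, and
\[
\sup_{t\le T_{\delta_N}}y(t)=O_{\PP}\big(\delta_N^{(d+2)/(d+1)}\big).
\]
\end{theorem}

\begin{proof}
Put $w=4\delta_N$. The conditioning event has probability bounded away from zero. Choose $A$ and $M$ large. By the proof of Theorem \ref{thm:main}, outside an event of arbitrarily small conditional probability, $\sigma(w_0)\le A\Lambda$ and the bound of Lemma \ref{lem:grow}(i) holds for all $u\in[Mw_N,w_0]$. Each $v$ with $Q_v\le w$ then satisfies $\sigma(w)-s_v\le a_v$, where
\[
a_v=A\Lambda\ \text{ if }Q_v\le Mw_N,\qquad a_v=CQ_v^{-1/(d+1)}\ \text{ otherwise}.
\]
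The $a_v$ are $\mc G$-measurable. By the strong Markov property and \eqref{eq:speed},
\[
\E\sum_{v:\,Q_v\le w,\ s_v<\infty}|\mc R^{v,s_v}_{s_v+a_v}|
\le Cm_N\Lambda^d+CN\int_0^wu^{1-d/(d+1)}\,du\le CNw^{(d+2)/(d+1)},
\]
where $C$ depends on $A$ and $M$. Hence $|D_{\sigma(w)}|/N=O_{\PP}(w^{(d+2)/(d+1)})$.

By Proposition \ref{prop:comp}(ii), the same bound holds for $\bar y=\sup_{t\le\sigma(w)}y(t)$. That proposition also gives $x(\sigma(u))=u(1+o_{\PP}(1))$ for $u\in\{\delta_N/2,2\delta_N,4\delta_N\}$. So, with high probability,
\[
\sigma(\delta_N/2)\le T_{\delta_N}\le\sigma(2\delta_N)\le\sigma(4\delta_N)\le T_{1/2}.
\]
This proves the bound on $y$. Lemmas \ref{lem:grow}(i) and \ref{lem:window} now give $T_{1/2}-T_{\delta_N}\le C\delta_N^{-1/(d+1)}$ with high probability. In the other direction,
\[
T_{1/2}-T_{\delta_N}\ge\sigma(4\delta_N)-\sigma(2\delta_N)\ge\frac{2\delta_N}{p\,\bar y},
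\]
and the bound on $\bar y$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}
With local and global contacts, a long incubation followed by an abrupt outbreak occurs throughout the parameter region $\lambda>\lambda_c$. Local contacts keep a vanishing fraction of advocates active in spite of fatigue. Global contacts build up a much larger body of silent supporters. Meetings between the two groups create new clusters, and this feedback blows up in finite time.

Our results assume lattice neighborhoods, randomly placed seeds and no initial silent support. The constants $\theta$ and $\kappa$ are defined through the local process, and we have no closed form for them. We have not treated the critical case $\lambda=\lambda_c$. It would also be of interest to replace the torus by a network in which clusters grow at a different rate, since that rate determines the exponent of the latent period.

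\begin{thebibliography}{99}
\bibitem{BMS} F. Ball, D. Mollison and G. Scalia-Tomba. Epidemics with two levels of mixing. \emph{Ann. Appl. Probab.} 7:46--89, 1997.
\bibitem{BG} C. Bezuidenhout and G. Grimmett. Exponential decay for subcritical contact and percolation processes. \emph{Ann. Probab.} 19:984--1009, 1991.
\bibitem{BE} N. G. de Bruijn and P. Erd\H{o}s. Some linear and some quadratic recursion formulas II. \emph{Indag. Math.} 14:152--163, 1952.
\bibitem{CM} D. Centola and M. Macy. Complex contagions and the weakness of long ties. \emph{Amer. J. Sociol.} 113:702--734, 2007.
\bibitem{CD} S. Chatterjee and R. Durrett. Asymptotic behavior of Aldous' gossip process. \emph{Ann. Appl. Probab.} 21:2447--2482, 2011.
\bibitem{Choi} W. Choi, D. Lee, J. Kert\'esz and B. Kahng. Two golden times in two-step contagion models. arXiv:1706.08968.
\bibitem{DeS} A. Deshayes and P. Siest. An asymptotic shape theorem for additive random linear growth models. arXiv:1505.05000.
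\bibitem{DS} R. Durrett and R. B. Schinazi. Boundary modified contact processes. \emph{J. Theoret. Probab.} 13:575--594, 2000.
\bibitem{EGGS} R. Ebrahimi, J. Gao, G. Ghasemiesfeh and G. Schoenebeck. Complex contagions in Kleinberg's small world model. arXiv:1408.2159.
\bibitem{EMRS} D. Eckles, E. Mossel, M. A. Rahimian and S. Sen. Long ties accelerate noisy threshold-based contagions. arXiv:1810.03579.
\bibitem{GM12} O. Garet and R. Marchand. Asymptotic shape for the contact process in random environment. \emph{Ann. Appl. Probab.} 22:1362--1410, 2012.
\bibitem{GM14} O. Garet and R. Marchand. Large deviations for the contact process in random environment. arXiv:1203.2007.
\bibitem{GEG} G. Ghasemiesfeh, R. Ebrahimi and J. Gao. Complex contagion and the weakness of long ties in social networks: revisited. \emph{Proc. 14th ACM Conference on Electronic Commerce}, 2013.
\bibitem{Ham} J. M. Hammersley. Postulates for subadditive processes. \emph{Ann. Probab.} 2:652--680, 1974.
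\bibitem{KV} J. Komj\'athy and V. Vadon. First passage percolation on the Newman--Watts small world model. arXiv:1506.07693.
\bibitem{Kuran} T. Kuran. Now out of never: the element of surprise in the East European revolution of 1989. \emph{World Politics} 44:7--48, 1991.
\bibitem{Lig} T. M. Liggett. \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.
\bibitem{PDL} R. Pagliara, B. Dey and N. E. Leonard. Bistability and resurgent epidemics in reinfection models. \emph{IEEE Control Syst. Lett.} 2:290--295, 2018.
\bibitem{Sellke} T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.} 20:390--394, 1983.
\bibitem{Stacey} A. Stacey. Partial immunization processes. \emph{Ann. Appl. Probab.} 13:669--690, 2003.
\bibitem{Tz} A. Tzioufas. On the growth of one-dimensional reverse immunization contact processes. arXiv:1010.0629.
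\bibitem{WCCM} R. Wang, L. Cianfanelli, G. Como and W. Mei. A minimal dynamical model for incubation--outbreak transitions in social norm diffusion. arXiv:2607.25586, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:vol}}
We work on $\Z^d$, with marks defined at all real times and no global contacts. Steps 1--3 show that a surviving cluster fills large balls in polynomial time. Steps 4--6 use this crude bound to make the passage times from a permanent advocate almost subadditive. Step 7 counts the advocates.

Let $\bar\xi_t=\bigcap_{s\le t}\xi_t^{\Z^d,s}$ be the stationary contact process, whose density $\rho$ is positive. Following mobilization arrows backwards in time from $(z,t)$ gives the \emph{dual} contact process, and $z\in\bar\xi_t$ exactly when this dual survives. We use three known estimates, valid for $\lambda>\lambda_c$:
\begin{gather}
\PP(\xi^{A,0}\text{ dies out})=\PP(\bar\xi_0\cap A=\emptyset)\le e^{-c|A|},\label{A1}\\
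\PP(\xi_t^{0,0}\ne\emptyset,\ \xi^{0,0}\text{ dies out})\le Ce^{-ct},\label{A2}\\
\PP\big(\xi^{0,0}\text{ survives},\ z\in\xi_s^{\Z^d,0}\setminus\xi_s^{0,0}\text{ for some }s\ge C|z|+t\big)\le Ce^{-ct}.\label{A3}
\end{gather}
The first two are \cite[Theorem I.2.30]{Lig}, and the third is \cite[Corollary 3.2]{GM14} for a constant environment.

A quantity is \emph{negligible in $R$} if it is at most $C\exp(-R^c)$. For a process with advocate set $V_t$, a ball $B$ is \emph{saturated} at time $t$ if all its sites are supporters and $V_t\supset\bar\xi_t\cap B$. A configuration is \emph{$R$-ready at $v$} if all sites of $B(v,R)$ are supporters and $B(v,R^{1/4})$ contains at least $R^{1/8}$ advocates.

\paragraph{Step 1: advocacy persists among supporters.}
Start from a configuration that is $R$-ready at $v$. Except with a probability $q(R)$ that is negligible in $R$:
\begin{enumerate}
\item[(a)] $V_t\supset\xi_t^{\Z^d,0}\cap B(v,R^{1/4})$ for all $t\in[\sqrt R,3\sqrt R]$;
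\item[(b)] $B(v,R^{1/4}/2)$ contains at least $2R^{1/8}$ advocates at time $\sqrt R$.
\end{enumerate}
Indeed, we may discard negligible events as follows. By \eqref{A1}, $\xi^{u,0}$ survives for some advocate $u\in B(v,R^{1/4})$. By \eqref{A3} and a union bound, it agrees with $\xi^{\Z^d,0}$ on $B(v,R^{1/4})$ from time $\sqrt R$ on. By \eqref{eq:speed}, it stays in $B(v,R)$ until time $3\sqrt R$. All sites of that ball are supporters, so $\xi_t^{u,0}\subset V_t$ until then. This gives (a). For (b), divide $B(v,R^{1/4}/2)$ into $\lceil2R^{1/8}\rceil$ sets of size at least $cR^{1/8}$. By \eqref{A1}, each of them meets $\bar\xi_{\sqrt R}$, and (a) applies.

Fix an integer $R_0\ge1$ such that $\sum_{R>R_0}q(R)\le1/2$, and $R^{1/4}/2+1\le(R-1)^{1/4}$ for $R>R_0$. For such $R$, event (b) makes the configuration $(R-1)$-ready at every $v'$ with $|v'-v|\le1$.

\paragraph{Step 2: advocacy reaches the boundary.}
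There is $c_0>0$ with the following property. If $R>R_0$, the configuration is $R$-ready at $0$, and $|z|=R+1$, then $z$ is a supporter by time $R^{3/2}$ with probability at least $c_0$.

To see this, choose $v_0=0,\dots,v_{R+1}=z$ with $|v_{i+1}-v_i|=1$. Apply (b) successively at $v_i$ with radius $R-i$, for $0\le i<R-R_0$. With probability at least $1/2$, this produces a configuration that is $R_0$-ready at $v_{R-R_0}$, within time $(R-R_0)\sqrt R$. There is then an advocate within distance $2R_0+1$ of $z$. With probability bounded below, it converts and mobilizes the sites of a path to $z$ in the next unit of time.

\paragraph{Step 3: attempts and restarts.}
Fix a large $R_1>R_0$, and observe $\eta^{0,0}$ on the following schedule. After time $1$ come the stages $R=R_1,R_1+1,\dots$, and stage $R$ consists of $R^2$ rounds of length $\sqrt R$. We make three kinds of checks:
\begin{itemize}
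\item at time $1$, the configuration is $R_1$-ready at $0$;
\item for each round of stage $R$, events (a) and (b) hold with $v=0$ and with time counted from the start of the round;
\item at the end of stage $R$, all sites of $B(0,R+1)$ are supporters.
\end{itemize}
The check of a round is decided $3\sqrt R$ time units after the round starts. Let $\Phi$ be the first time at which a check is decided negatively. This is a stopping time. We call the procedure an \emph{attempt}, and say that it succeeds if $\Phi=\infty$.

The first check holds with positive probability. If all preceding checks in the schedule hold, a round of stage $R$ starts from an $R$-ready configuration. Step 2 can be applied $R$ times in a row during stage $R$. Therefore, given the first check, the probability that the first failing check in the schedule belongs to stage $R$ is at most
\[
R^2q(R)+CR^d(1-c_0)^R .
\]
In that case $\Phi\le R^4$. For large $R_1$, it follows that $\PP(\Phi=\infty)>0$ and that $\PP(t<\Phi<\infty)$ is negligible in $t$. In particular $\theta>0$.

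Event (a) for one round covers the whole of the next round, and stage $R$ ends before time $R^4$. Hence there is $r_0$ such that, in a successful attempt,
\begin{equation}\label{eq:sat}
B(0,r)\text{ is saturated at all times }t\ge r^{20},\quad\text{for every }r\ge r_0 .
\end{equation}

Let $\zeta^{v,s}$ be defined like $\eta^{v,s}$, except that the fatigue marks at $v$ are ignored. In the rest of the Appendix, $\eta$ stands for $\eta^{0,0}$ or $\zeta^{0,0}$. Given $D\subset\Z^d$, we run successive attempts as follows. Whenever no attempt is running and $\eta$ has an advocate in $D$, choose one, say $v$ at time $s$, and start the attempt for $\eta^{v,s}\le\eta$.

By the strong Markov property, the total duration $\Sigma$ of the failed attempts is bounded by a geometric sum of independent variables with negligible tails. So $\PP(\Sigma\ge t)$ is negligible in $t$, uniformly in $D$. Moreover, \emph{if the set of times in $[0,s]$ at which $D$ contains an advocate has measure greater than $\Sigma$, then a successful attempt starts from $D$ by time $s$.}

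Let $H(z)$ be the time at which $z$ becomes a supporter in $\zeta^{0,0}$. Taking $D=\{0\}$ and using \eqref{eq:sat}, we get
\begin{equation}\label{eq:poly}
H(z)\le\Sigma+(|z|+r_0)^{20}.
\end{equation}
From now on $n$ is large and $r=\lceil n^{1/50}\rceil$.

\paragraph{Step 4: conversion is soon followed by saturation.}
Let $|z|\le n$. Outside an event negligible in $n$, we have $H(z)\le n^{21}$, and $B(z,r)$ is saturated in $\zeta^{0,0}$ at all times $t\ge H(z)+\sqrt n$.

The first assertion follows from \eqref{eq:poly}. For the second, run attempts from $D=B(z,r)$. We may assume that $\Sigma<\sqrt r$. By \eqref{eq:speed} and a union bound over sites and integer times, we may also assume that no path of arrows starting in $D\times[0,n^{21}]$ travels a distance $r-1$ within time $\sqrt r$.

If $0\in D$, then $D$ always contains an advocate. Otherwise, the advocate that converts $z$ is joined to $0$ by a space--time path of advocates. After its last entrance into $D$, this path travels a distance at least $r-1$, so it spends a time at least $\sqrt r$ in $D$. In either case a successful attempt starts from some $v\in D$ by time $H(z)+\sqrt r$. Apply \eqref{eq:sat} to $B(v,2r)\supset D$, and note that $\sqrt r+(2r)^{20}\le\sqrt n$ for large $n$.

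\paragraph{Step 5: a saturated ball replaces a permanent advocate.}
Fix $v$. Outside an event negligible in $n$, the following holds for every interval $[s,s']\subset[0,n^{22}]$. If $B(v,r)$ is saturated in $\eta$ throughout $[s,s']$, then
\begin{equation}\label{eq:shield}
\zeta^{v,s}_t(z)\le\eta_t(z)\quad\text{for all }|z-v|\ge r\text{ and }t\in[s,s'].
\end{equation}
In particular, every supporter of $\zeta_t^{v,s}$ is then a supporter of $\eta_t$.

To prove this, note that the advocates of $\zeta^{v,s}_t$ lie in $A_t=\bigcup_{0\le u\le t}\xi^{v,u}_t$. Let $|z-v|=r$. If $z\in A_t\setminus\bar\xi_t$, then the dual from $(z,t)$ reaches $v$ and yet dies out. By \eqref{eq:speed} and \eqref{A2}, this has probability at most $Ce^{-cr}$.

Suppose that $z\in A_t\setminus\bar\xi_t$ for some $t\in[j,j+1]$. From the first such time, with conditional probability at least $e^{-\beta-\gamma}$, site $z$ receives no fatigue mark and no mobilization arrow until time $j+1$. In that case $z\in A_{j+1}\setminus\bar\xi_{j+1}$. A union bound over $z$ and integers $j$ now shows that, outside a negligible event, $A_t$ is contained in $\bar\xi_t$ on the sphere $|z-v|=r$ for all $t\le n^{22}$.

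Saturation then gives \eqref{eq:shield} on the sphere. Beyond the sphere, the inequality holds at time $s$ and is preserved by every mark, since all neighbors of such a site lie on or beyond the sphere.

\paragraph{Step 6: passage times.}
Let $n=|z|+|z'|$, and let $H'$ be the time that $\zeta^{z,H(z)+\sqrt n}$ needs to convert $z+z'$. By the strong Markov property, $H'$ is independent of $H(z)$ and has the law of $H(z')$. Steps 4 and 5 give $H(z+z')\le H(z)+\sqrt n+H'$ outside an event negligible in $n$. On that event we use the fourth-moment bound implied by \eqref{eq:poly}. Thus, for all $z,z'$,
\begin{equation}\label{eq:subadd}
H(z+z')\le H(z)+H'+\Delta,\qquad\|\Delta\|_2\le C\sqrt{|z|+|z'|}.
\end{equation}

The de Bruijn--Erd\H{o}s lemma \cite{BE} states the following. If $a_k\ge0$ and $a_{k+l}\le a_k+a_l+g(k+l)$, where $g$ is positive and nondecreasing with $\sum g(k)/k^2<\infty$, then $a_k/k$ has a finite limit. Hence $\mu(z)=\lim_k\E H(kz)/k$ exists. The function $\mu$ is symmetric, homogeneous and subadditive, and $\mu(z)\ge c|z|$ by \eqref{eq:speed}. It therefore extends to a norm on $\mathbb R^d$. Applying \eqref{eq:subadd} to the coordinate components of $z$ also gives $\E H(z)\le C|z|$.

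Fix $z$ and put $b_k=\E[H(kz)^2]/k^2$. Split $k$ into $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ in \eqref{eq:subadd}. By independence,
\[
\sqrt{b_k}\le\Big(\big(\tfrac12+o(1)\big)\max\big(b_{\lfloor k/2\rfloor},b_{\lceil k/2\rceil}\big)+\tfrac12\mu(z)^2+o(1)\Big)^{1/2}+o(1).
\]
It follows that $(b_k)$ is bounded, and then that $\limsup b_k\le\mu(z)^2$. Thus $H(kz)/k\to\mu(z)$ in $L^2$.

Two applications of \eqref{eq:subadd} give
\[
\E|H(z)-H(z')|\le C|z-z'|+C\sqrt{|z|+|z'|}.
\]
Fix $j$. For large $|z|$, put $k=\lfloor|z|/j\rfloor$ and let $u$ be a lattice point nearest to $z/k$. Then $u$ ranges over a finite set, and $|z-ku|\le|z|/j$. Comparing $z$ with $ku$ and then letting $j\to\infty$, we obtain
\begin{equation}\label{eq:shape}
\E|H(z)-\mu(z)|=o(|z|)\qquad(|z|\to\infty).
\end{equation}

\paragraph{Step 7: counting advocates.}
Take $\eta=\eta^{0,0}$ and $\mc K=\{\mu\le1\}$. Let $n=\lceil Ct\rceil$, with $C\ge1$ chosen so that $t\mc K\subset[-n,n]^d$. Fix $\delta\in(0,1)$.

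On $\mc E$, the attempts from $D=\Z^d$ almost surely include a successful one. By \eqref{eq:sat}, for all large $n$ the ball $B(0,r)$ is then saturated from time $\sqrt n$ on. So by Step 5, outside a subset of $\mc E$ of probability $o(1)$, the ball $B(0,r)$ is saturated at time $t$ and $\eta_t\ge\zeta_t^{0,\sqrt n}$ outside it. Apply \eqref{eq:shape} and Step 4 to $\zeta^{0,\sqrt n}$. This gives
\[
\PP(\mc E,\ z\in\bar\xi_t\setminus V_t)\to0\quad\text{uniformly for }z\in(1-\delta)t\mc K .
\]

In the other direction, $V_t\subset\xi_t^{\Z^d,0}$, so $\PP(z\in V_t\setminus\bar\xi_t)\le Ce^{-ct}$ by duality and \eqref{A2}. For $z\in B(0,c_1t)$ outside $(1+\delta)t\mc K$, estimate \eqref{eq:shape} gives $\PP(z\in V_t)\le\PP(H(z)\le t)\to0$, uniformly in $z$. By \eqref{eq:speed}, the expected number of advocates outside $B(0,c_1t)$ tends to zero. Summing over $z$ and letting $\delta\to0$, we find
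\[
\E\big[\,|V_t\,\triangle\,(\bar\xi_t\cap t\mc K)|\,\mathbf 1_{\mc E}\big]=o(t^d).
\]

By \eqref{eq:speed} and \eqref{A2}, the covariance of the events $\{z\in\bar\xi_t\}$ and $\{z'\in\bar\xi_t\}$ tends to zero as $|z-z'|\to\infty$. Therefore $|\bar\xi_t\cap t\mc K|/t^d$ converges in $L^2$ to $\kappa:=\rho\,\mathrm{vol}(\mc K)$. Outside $\mc E$ the set $V_t$ is eventually empty, and $|V_t|/t^d$ is bounded in $L^2$ for $t\ge1$ by \eqref{eq:speed}. Hence $|V_t|/t^d\to\kappa\mathbf 1_{\mc E}$ in $L^1$. \qed

\end{document}
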